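\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}
{\noindent {\textbf{Proof:}~ }}
{\hfill\rule{2mm}{2mm} \vspace{\parskip} }

\begin{document}

\title{\bf The Complexity of Candidate Control in\\ Single-Peaked $f(m)$-Approval Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computational hardness can protect an election from a chair who adds or deletes candidates. Lin proved that $k$-approval and $k$-veto elections have this protection, and asked how such results fare under realistic preferences, such as single-peaked ones. We study candidate control with single-peaked voters for his whole class of $f(m)$-approval systems, where each voter approves $f(m)$ of the $m$ candidates and $f$ is polynomial-time computable.

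The complexity is governed by $w(m)=\min\{f(m),\lfloor m/f(m)\rfloor\}$. Destructive control is in P for every $f$. Constructive control is in P whenever $w$ is bounded, which covers $k$-approval, $k$-veto, and approval of a fixed fraction of the candidates.

Our main result is a matching lower bound. Suppose that $1\le f(m)\le m-1$ for $m\ge2$ and, in the case of deleting candidates, that $f$ is nondecreasing. If $w$ is unbounded, then constructive control is not in P unless $\mathrm{FPT}=\mathrm{W}[1]$. If $w(m)\ge m^{\varepsilon}$ for some $\varepsilon>0$ and all large $m$, it is NP-complete. Both statements hold even when the voters are unweighted and all voters and candidates are points on a line.
\end{abstract}

\section{\uppercase{Introduction}}

The outcome of an election depends on who is allowed to run. A chair may recruit candidates who draw votes from a rival, or may keep candidates off the ballot. Bartholdi, Tovey, and Trick~\cite{BTT92} proposed computational hardness as a defense, and proved that under plurality it is NP-hard to find such a change that elects a given candidate. Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07} proved the same for the goal of defeating a given candidate. Lin~\cite{Lin} extended these results to $k$-approval and $k$-veto for every fixed $k$ (see also~\cite{EFS}). He treated these systems as members of a larger class, $f(m)$-approval, in which the number of approvals depends on the number $m$ of candidates.

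These hardness proofs use arbitrary preferences. Electorates are often modeled instead as single-peaked~\cite{Black}: the candidates lie on an axis, and a voter's liking falls off on each side of his or her favorite. Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe~\cite{FHHR} showed that with such voters, control of plurality by adding or deleting candidates is easy, as is control of approval voting by adding or deleting voters. Lin's paper closes by citing this work and suggesting a characterization of complexity under more realistic preferences.

Later work has concentrated on relaxing the domain. Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH14} studied candidate control of plurality in nearly single-peaked electorates, and Yang and Guo~\cite{YG} studied control of $k$-approval when voters have several peaks. For unrestricted preferences, control by adding or deleting \emph{voters} obeys a P versus NP-complete dichotomy over all pure scoring rules~\cite{HHS,HS}. We know of no earlier classification of candidate control for single-peaked $f(m)$-approval.

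We illustrate the structure of the problem with an example. Six candidates stand at the points $1,2,4,7,11,16$, and each voter approves the two nearest. A voter at $5$ approves $4$ and $7$. These are also the voter's favorites in the two sets $\{1,4,11\}$ and $\{2,7,16\}$, obtained by taking every second candidate. In general, a single-peaked $k$-approval election consists of $k$ interleaved plurality elections. If we write the candidates in rows of length $k$, each column holds one of these elections, and the columns interact only through the order of the axis. The chair is thus filling in a grid with $k$ columns and about $m/k$ rows.

If either side of this grid is short, dynamic programming solves the chair's problem. Consequently single-peakedness removes all of Lin's candidate-control hardness for $k$-approval and $k$-veto. We show that if both sides are long, then the chair's problem encodes Clique. So, for instance, approving five candidates or half of the candidates gives a vulnerable system, while approving $\lfloor\sqrt m\rfloor$ candidates gives a system that resists constructive control even on a line.

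Two of our tools are borrowed. Dynamic programming along the axis is the method used for plurality in~\cite{FHHR,FHH14}, and our algorithm for constant $k$ extends it. The lower bound starts from Grid Tiling, introduced by Marx~\cite{Marx}, in the version with inequalities due to Marx and Sidiropoulos~\cite{MS}.

\section{Table of Results}

The table gives the complexity for single-peaked voters in some representative systems. Here $k\ge1$ and $r\ge2$ are constants. The plurality column is from~\cite{FHHR}, and the bold entries are proved below. The entry ``int'' means that the problem is solvable in quasipolynomial time, but is not in P unless $\mathrm{FPT}=\mathrm{W}[1]$. The general classification is Theorem~\ref{thm:class}.

\medskip
\noindent\begin{tabular}{l||c|c|c|c|c|}
 & plurality & $k$-app, $k$-veto & $\lceil m/r\rceil$-app & $\lceil\log_2 m\rceil$-app & $\lfloor\sqrt m\rfloor$-app\\
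\hline\hline
Constructive, Adding   & P & \textbf{P} & \textbf{P} & \textbf{int} & \textbf{NPC}\\ \hline
Constructive, Deleting & P & \textbf{P} & \textbf{P} & \textbf{int} & \textbf{NPC}\\ \hline
Destructive, Adding    & P & \textbf{P} & \textbf{P} & \textbf{P} & \textbf{P}\\ \hline
Destructive, Deleting  & P & \textbf{P} & \textbf{P} & \textbf{P} & \textbf{P}\\ \hline
\end{tabular}

\section{\uppercase{Preliminaries}}

\subsection{Elections and Election Systems}

An election consists of a set of candidates and a list of voters, each of whom ranks the candidates strictly. Voters may have positive integer weights, written in binary. We write $[n]$ for $\{1,\dots,n\}$.

Throughout, $f$ is a function with $0\le f(m)\le m$ that is computable in time polynomial in $m$. In \emph{$f(m)$-approval}, each voter approves his or her $f(m)$ highest-ranked candidates, where $m$ is the number of candidates who take part \emph{after} any control action. The score of a candidate is the total weight of the voters approving it. In the \emph{nonunique-winner model}, which is the one used in~\cite{Lin}, a candidate wins if nobody has a higher score. In the \emph{unique-winner model}, it wins if everybody else has a lower score. All of our results hold in both models.

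\begin{definition}
The \emph{width} of $f$ at $m$ is $w(m)=\min\{f(m),\lfloor m/f(m)\rfloor\}$, with $w(m)=0$ if $f(m)=0$. We call $f$ \emph{proper} if $1\le f(m)\le m-1$ for all $m\ge2$.
\end{definition}

Our lower bounds assume that $f$ is proper. Some such assumption is needed. If $f(m)=0$ for all odd $m$, then in the nonunique-winner model the chair can elect anyone by adjusting the parity of $m$.

An election is \emph{single-peaked} with respect to a linear order $<$ of the candidates, the \emph{axis}, if whenever $a<b<c$, no voter ranks $b$ below both $a$ and $c$. As in~\cite{FHHR}, the axis is part of the input. An election is \emph{one-dimensional Euclidean} if the voters and candidates are real numbers and each voter ranks the candidates by increasing distance. Such an election is single-peaked.

\subsection{Problems of Interest}

\begin{description}
\item[Name:] \emph{Control by Adding Candidates}~\cite{BTT92,HHR07}
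\item[Instance:] Disjoint sets $C$ and $C'$ of registered and unregistered candidates, voters who are single-peaked over $C\cup C'$, a candidate $p\in C$, and a quota $q$.
\item[Question:] Is there a set $X$ with $C\subseteq X\subseteq C\cup C'$ and $|X|\le|C|+q$ such that $p$ wins (constructive case), or does not win (destructive case), the election restricted to $X$?
\end{description}

\begin{description}
\item[Name:] \emph{Control by Deleting Candidates}~\cite{BTT92,HHR07}
\item[Instance:] A set $C$ of candidates, voters who are single-peaked over $C$, a candidate $p\in C$, and a quota $q$.
\item[Question:] Is there a set $X$ with $p\in X\subseteq C$ and $|X|\ge|C|-q$ such that $p$ wins (constructive case), or does not win (destructive case), the election restricted to $X$?
\end{description}

We write $M$ for the total number of candidates in an instance, registered or not. A system is \emph{vulnerable} to a type of control if the problem is in P, and \emph{resistant} if it is NP-hard. All four problems are in NP.

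\subsection{Some Hard Problems}

Clique asks whether a graph on $n$ vertices has $g$ pairwise adjacent vertices. It is NP-complete~\cite{Karp}. It is also W[1]-complete with parameter $g$~\cite{DF}, so it cannot be solved in time $h(g)\,n^{O(1)}$ for a computable $h$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{description}
\item[Name:] \emph{Grid Tiling with $\le$}~\cite{MS}
\item[Instance:] A $G\times G$ array of nonempty sets $S_{i,j}\subseteq[\nu]\times[\nu]$.
\item[Question:] Can we choose $(a_{i,j},b_{i,j})\in S_{i,j}$ so that $a_{i,j}\le a_{i,j+1}$ along every row and $b_{i,j}\le b_{i+1,j}$ down every column?
\end{description}

The hardness of this problem is known (see~\cite{MS} and~\cite[Chapter 14]{Cygan}). We include a short proof to fix the parameters.

\begin{lemma}\label{lem:grid}
Clique reduces in polynomial time to Grid Tiling with $\le$, with $G=2g+2$ and $\nu=(g+1)n$.
\end{lemma}
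\begin{proof}
We may assume that $g\le n$ and that the graph has an edge. Let its vertex set be $[n]$, and write $\bar u=n+1-u$. In this proof, rows and columns are numbered from $0$ to $e=2g+1$.

For $h,h'\in[g]$, let $S_{2h-1,2h'-1}$ consist of all pairs $(u,u)$ with $u\in[n]$ if $h=h'$, and of all ordered pairs of adjacent vertices otherwise. Every other cell off the border is $[n]\times[n]$. With $u$ ranging over $[n]$, the left and right borders are
\begin{align*}
S_{2h-1,0}&=\{(u,hn+\bar u)\}, & S_{2h-1,e}&=\{(u,hn+u)\},\\
S_{2h,0}&=\{(u,hn+u)\}, & S_{2h,e}&=\{(u,hn+\bar u)\}.
\end{align*}
For $1\le j\le 2g$, obtain $S_{0,j}$ from $S_{j,0}$, and $S_{e,j}$ from $S_{j,e}$, by swapping the two coordinates. The corners $S_{0,0},S_{0,e},S_{e,0},S_{e,e}$ contain only $(1,1),(\nu,1),(1,\nu),(\nu,\nu)$, respectively.

Consider a solution. The left border forces $a_{2h-1,0}+a_{2h,0}\ge n+1$, and the right border forces $a_{2h-1,e}+a_{2h,e}\le n+1$. As $a$ is nondecreasing along both rows, it is constant along both. Symmetrically, $b$ is constant down each of the columns $1,\dots,2g$. Thus row $2h-1$ and column $2h-1$ each carry a single vertex. The diagonal cell makes these two vertices equal, and the other cells make the $g$ resulting vertices pairwise adjacent.

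Conversely, given a clique $u_1,\dots,u_g$, let row and column $2h-1$ carry $u_h$, and let row and column $2h$ carry $\bar u_h$. This determines a pair in every cell, and all inequalities hold.
\end{proof}

\section{Approval Scores in Single-Peaked Elections}

Let $X=\{x_1<\dots<x_m\}$ be the participating candidates, and suppose that each voter approves $k\ge1$ of them. For $y=x_i$ we write
\[
y^-=x_{i-k}\qquad\text{and}\qquad y^+=x_{i+k}.
\]
If an index falls outside $[m]$, we say that the corresponding neighbor is \emph{missing}.

\begin{lemma}\label{lem:local}
A single-peaked voter approves $y$ if and only if he or she ranks $y$ above each of $y^-$ and $y^+$ that is not missing.
\end{lemma}
\begin{proof}
By single-peakedness the approved candidates are consecutive in $X$, say $x_h,\dots,x_{h+k-1}$. If $y=x_i$ is among them, then $y^-$ and $y^+$ are not, so $y$ is ranked above both.

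Suppose that $y$ is not approved. By symmetry assume $i<h$. Then $i+k\le h+k-1$, so $y^+$ exists. Either $y^+$ is approved, and hence ranked above $y$, or $y<y^+<x_h$. In the second case $x_h$ is ranked above $y$, and $y^+$ is not ranked last of the three. So again $y^+$ is ranked above $y$.
\end{proof}

The score of $y$ is therefore determined by the triple $(y^-,y,y^+)$.

In the algorithms below we try each size $m$ permitted by the quota and put $k=f(m)$. If $k=0$ or $k=m$, all candidates tie and the case is trivial. Otherwise we search for $x_1<\dots<x_m$ containing all \emph{mandatory} candidates. These are the members of $C$ in the case of adding, and $p$ alone in the case of deleting.

\section{Destructive Control}

\begin{theorem}\label{thm:dest}
For every $f$, single-peaked $f(m)$-approval elections are vulnerable to destructive control by adding or deleting candidates, even with weighted voters.
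\end{theorem}
\begin{proof}
It suffices to find one rival who beats $p$, or who at least ties $p$ in the unique-winner model. We try every index $i$ for $p$, every index $j\ne i$ for the rival, and every increasing assignment of candidates to those of the indices $i-k,i,i+k,j-k,j,j+k$ that lie in $[m]$, subject to $x_i=p$. There are polynomially many choices, and by Lemma~\ref{lem:local} each determines both scores.

The assigned candidates cut the axis into at most seven gaps. The assignment extends to a legal set $X$ exactly when, in every gap, the number of unassigned indices is at least the number of mandatory candidates and at most the number of all candidates in that gap. This is easy to check.
\end{proof}

\section{Constructive Control}

\subsection{Systems of Small Width}

\begin{theorem}\label{thm:alg}
For every $f$, constructive control of single-peaked $f(m)$-approval by adding or deleting candidates can be decided in time $M^{O(w^*)}$ times a polynomial in the input length, even with weighted voters. Here $w^*=\max_{m\le M}w(m)\le\sqrt M$.
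\end{theorem}
\begin{proof}
We try every index for $p$ and every choice of $p^-$ and $p^+$. This fixes the score $s$ of $p$. What remains is a system of constraints on variables $x_1,\dots,x_m$, each ranging over the $M$ candidates:
\begin{enumerate}
\item The chosen variables have their chosen values, and no mandatory candidate precedes $x_1$ or follows $x_m$.
\item For each $i<m$, we have $x_i<x_{i+1}$, with no mandatory candidate strictly between them.
\item For each index $i$ other than that of $p$, the score determined by $(x_{i-k},x_i,x_{i+k})$ is at most $s$, or less than $s$ in the unique-winner model.
\end{enumerate}

Suppose we have a sequence of sets of indices, called bags, such that each constraint lies within a bag and each index occurs in consecutive bags. If the bags have size at most $t$, the system can be solved by the usual dynamic program. For each bag in turn, we list the assignments that satisfy its constraints and agree with a listed assignment of the previous bag. This takes $M^{O(t)}$ steps of polynomial cost.

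There are two such sequences. The first consists of the bags $\{i,\dots,i+2k\}\cap[m]$ for $i\in[m]$, which have size at most $2k+1$. For the second, assume $k\ge2$, and let $Q_j$ be the set of indices congruent to $j$ modulo $k$. Take the bags
\[
Q_1\cup Q_j\cup Q_{j+1}\qquad(j=1,\dots,k-1).
\]
A constraint of type 3 lies within a single $Q_j$. A constraint of type 2 joins $Q_j$ to $Q_{j+1}$, or $Q_k$ to $Q_1$. These bags have size at most $3\lfloor m/k\rfloor+3$. The better of the two sequences has $t\le3w(m)+3$.
\end{proof}

The width is bounded for $k$-approval, for $k$-veto, and for $\lceil m/r\rceil$-approval, so all of these systems are vulnerable.

\subsection{Systems of Large Width}

We now show that width is the real obstacle.

\begin{theorem}\label{thm:red}
Let $f$ be proper. Suppose we are given an instance of Clique with $n$ vertices and parameter $g$, and a number $m$ with $w(m)\ge4g+9$. In time polynomial in $n$ and $m$ we can construct
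\begin{enumerate}
\item an equivalent instance of constructive control by adding candidates, with $|C|+q=m$, and
\item if $f(m')>f(m)$ for all $m'>m$, an equivalent instance of constructive control by deleting candidates.
\end{enumerate}
Both are one-dimensional Euclidean $f(m)$-approval instances with unweighted voters.
\end{theorem}

The proof takes the rest of this subsection. The axis is divided into zones, and large groups of voters between the zones force the chair to take exactly $k$ candidates from each zone that offers a choice. The order of the axis then enforces the row inequalities of a tiling, and the scores enforce the column inequalities. The last zone makes $p$ lose if the chair changes the number of approvals.

\paragraph{Parameters.}
Apply Lemma~\ref{lem:grid}, and number the rows and columns of the resulting array from $1$ to $G$. Put $k=f(m)$ and write $m=rk+d$ with $0\le d<k$. The assumption on $w(m)$ gives $k\ge G$ and $r\ge2G+5$. Extend the array to $k$ columns by setting $S_{i,j}=\{(\nu,1)\}$ for $G<j\le k$. This does not affect solvability. Let
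\[
K=k\nu,\qquad R=k\nu^2,\qquad B=4KR,\qquad z=r+1,\qquad P_\ell=4^\ell B.
\]

\paragraph{Candidates.}
There are zones $1,\dots,z$. A candidate of zone $\ell$ is the integer $P_\ell+o$, where its \emph{offset} $o$ satisfies $0\le o<B$. The zones are of three kinds.
\begin{itemize}
\item Zones $1,2,3$ and $2G+5,\dots,z$ are \emph{filler zones}. The first three have $k+d$, $k-d$, and $d$ candidates, respectively, and the others have $k$ each. The offsets are $0,1,2,\dots$ in every filler zone. Note that zones $z-1$ and $z$ are filler zones.

\item For $0\le i\le G$, zone $2i+4$ is the \emph{link zone} $L_i$. The offsets in $L_0$ are $j\nu$ for $j\in[k]$. The offsets in $L_G$ are $(j-1)\nu+1$ for $j\in[k]$. Every other link zone has all the offsets $1,\dots,K$.

\item For $1\le i\le G$, zone $2i+3$ is the \emph{tile zone} $T_i$, which lies between $L_{i-1}$ and $L_i$. It has one candidate for each triple $(a,j,b)$ with $j\in[k]$ and $(a,b)\in S_{i,j}$. Let $\rho\in[R]$ be the rank of the triple in the lexicographic order of this zone's triples, and define its \emph{key} to be
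\[
\kappa=j\nu+1-b\in\{(j-1)\nu+1,\dots,j\nu\}.
\]
Its offset is $2K\rho-\kappa$. Since $1\le\kappa\le K$, the offsets increase with $\rho$.
\end{itemize}
If $c<c'$ are candidates and $c'$ lies in zone $\ell$, then
\begin{equation}\label{eq:sum}
P_\ell<c+c'<P_{\ell+1}-\tfrac12.
\end{equation}

\paragraph{Voters.}
We describe a voter by a \emph{threshold} $\sigma\in\mathbb Z+\frac12$, meaning that the voter stands at the point $\sigma/2$. This voter prefers $c$ to $c'>c$ exactly when $\sigma<c+c'$, and is never indifferent. By Lemma~\ref{lem:local}, the voter approves $y$ if and only if
\begin{equation}\label{eq:approve}
y^-+y<\sigma<y+y^+,
\end{equation}
where a missing $y^-$ is read as $-\infty$ and a missing $y^+$ as $+\infty$. The voters are the following.
\begin{itemize}
\item For $\ell\in[z]$, \emph{fence $\ell$} is a group of voters with threshold $P_\ell-\frac12$. Fences $1,2,3,4$ have $3R$ voters each. For $4\le\ell<z$, fence $\ell+1$ has $5R+1$ voters if zone $\ell$ is a tile zone, and $4R$ voters otherwise.

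\item For each tile zone $\ell$ and each $\rho'\in[R]$, there are two \emph{test voters}, with thresholds
\[
P_{\ell-1}+P_\ell+2K\rho'-\tfrac12\qquad\text{and}\qquad P_\ell+P_{\ell+1}+2K\rho'+\tfrac12.
\]
We say that the first belongs to the pair of zones $(\ell-1,\ell)$ and the second to the pair $(\ell,\ell+1)$. Each pair $(\ell,\ell+1)$ has at most $R$ test voters, and their thresholds lie between $P_{\ell+1}$ and $P_{\ell+2}-\frac12$.

\item There are $6R$ \emph{final voters}. In the nonunique-winner model their threshold is $2P_z-\frac12$, and $p$ is the rightmost candidate of zone $z$. In the unique-winner model their threshold is $P_{z+1}-\frac12$, and $p$ is the leftmost candidate of zone $z$. In that model only, there is also one \emph{extra voter}, with threshold $P_{z-1}+P_z+\frac12$.
\end{itemize}

We record two facts, valid for any set $X\ni p$ and any positive number of approvals. The first follows from (\ref{eq:sum}) and (\ref{eq:approve}).
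\begin{description}
\item[(F1)] Fence $\ell$ approves $y$ if and only if both of the following hold: $y^-$ is missing or $y$ lies to the left of zone $\ell$; and $y^+$ is missing or lies in a zone numbered at least $\ell$.
\item[(F2)] If $p^-$ exists, then only final voters and the extra voter can approve $p$, since every other threshold is below $P_z$. Hence, in either model, if $p^-$ exists and $p$ wins, then every other candidate has score at most $6R$.
\end{description}

Call $X$ \emph{regular} if it contains all filler candidates and exactly $k$ candidates from each link zone and each tile zone. A regular set has $(2k+d)+(r-2)k=m$ members.

\begin{lemma}\label{lem:regular}
With $k$ approvals per voter, $p$ wins in some regular set if and only if the tiling instance has a solution.
\end{lemma}
\begin{proof}
Let $X$ be regular. We compute the scores zone by zone.

A member $y$ of zones $1$, $2$, or $3$ has $y^+$ in a zone numbered at most $4$, so only fences can approve it. We apply (F1). The first $k$ members of zone $1$ have $y^+$ in zone $1$ or $2$, and receive at most fences $1$ and $2$. The other $d$ members of zone $1$ have $y^+$ in zone $3$, and receive fences $2$ and $3$. The members of zones $2$ and $3$ have $y^+$ in zone $4$, and receive at most fences $3$ and $4$. All of these scores are at most $6R$.

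Now let $y$ be the $j$th member of zone $\ell$, where $4\le\ell<z$. Then $y^+$ is the $j$th member of zone $\ell+1$. Also $y^-$ exists, and for $\ell\ge5$ it is the $j$th member of zone $\ell-1$. The only fence approving $y$ is fence $\ell+1$. By (\ref{eq:sum}), the only test voters who can approve $y$ belong to the pairs $(\ell-1,\ell)$ and $(\ell,\ell+1)$. No final voter approves $y$. The extra voter can approve $y$ only if $\ell=z-1$, and in that case no test voter does. So if $\ell$ is not a tile zone, the score of $y$ is at most $4R+2R=6R$.

Suppose that $\ell$ is a tile zone. Let $y$ have rank $\rho$ and key $\kappa$, and let $y^-$ and $y^+$ have offsets $t$ and $t'$. Then
\[
y^-+y=P_{\ell-1}+P_\ell+2K\rho+(t-\kappa),\qquad
y+y^+=P_\ell+P_{\ell+1}+2K\rho+(t'-\kappa),
\]
and both $|t-\kappa|$ and $|t'-\kappa|$ are less than $K$. Write $\mathbf 1[\cdot]$ for the indicator of a condition. In the pair $(\ell-1,\ell)$, exactly $\rho-1+\mathbf 1[t\ge\kappa]$ thresholds are below $y^-+y$, and the remaining test voters of that pair approve $y$. In the pair $(\ell,\ell+1)$, exactly $\rho-1+\mathbf 1[t'>\kappa]$ thresholds are below $y+y^+$, and these are the ones who approve $y$. Adding the $5R+1$ voters of the fence, the rank cancels, and the score of $y$ is
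\[
6R+1-\mathbf 1[t\ge\kappa]+\mathbf 1[t'>\kappa].
\]
This is at most $6R$ exactly when $t\ge\kappa\ge t'$.

Finally, every member of zone $z$ receives the $6R$ final voters, and no fence or test voter. In the unique-winner model, the extra voter approves $p$ and no other member of zone $z$.

Let $\kappa_{i,j}$ be the key of the $j$th member of $X$ in $T_i$, and let $t_{i,j}$ be the offset of the $j$th member of $X$ in $L_i$. We have shown that $p$ wins if and only if, for every $j\in[k]$,
\begin{equation}\label{eq:chain}
j\nu=t_{0,j}\ge\kappa_{1,j}\ge t_{1,j}\ge\kappa_{2,j}\ge\dots\ge\kappa_{G,j}\ge t_{G,j}=(j-1)\nu+1.
\end{equation}

Suppose that (\ref{eq:chain}) holds. The two ends of the chain show that the $j$th member of $T_i$ is a triple with middle entry $j$, say $(a_{i,j},j,b_{i,j})$. The lexicographic order gives $a_{i,j}\le a_{i,j+1}$, and $\kappa_{i,j}\ge\kappa_{i+1,j}$ gives $b_{i,j}\le b_{i+1,j}$. This is a solution of the tiling instance.

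Conversely, given a solution, select the triples $(a_{i,j},j,b_{i,j})$ from $T_i$. They appear on the axis in the order of $j$, because $a_{i,j}\le a_{i,j+1}$. For $1\le i<G$, select from $L_i$ the offsets $t_{i,j}=\kappa_{i,j}$, which also increase with $j$. Together with $L_0$, $L_G$, and the filler candidates, this is a regular set satisfying (\ref{eq:chain}).
\end{proof}

\begin{lemma}\label{lem:dense}
Suppose that $p\in X$, that $2k\le|X|\le m$, and that $p$ wins in $X$ with $k$ approvals per voter. Then $X$ is regular.
\end{lemma}
\begin{proof}
Zone $z$ has only $k$ candidates, so at least $k$ members of $X$ precede $p$. Thus $p^-$ exists, and by (F2) every other member has score at most $6R$.

Zones $1$ and $2$ together have exactly $2k$ candidates. If one of them is absent from $X$, then $x_{2k}$ lies beyond zone $2$. By (F1), fences $1$, $2$, and $3$ all approve $x_k\ne p$, giving it at least $9R$ points. So $X$ contains zones $1$ and $2$.

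Now consider one of the groups of zones $\{2,3\},\{4\},\{5\},\dots,\{z\}$, and suppose that it contains fewer than $k$ members of $X$. Let $y$ be the last member of $X$ to the left of the group. It exists because $X$ contains zone $1$. Then $y^+$ is missing or lies to the right of the group. There are three cases.
\begin{itemize}
\item For the group $\{2,3\}$, fences $2$, $3$, and $4$ approve $y$, giving at least $9R$ points.
\item For a group $\{\ell\}$ with $4\le\ell<z$, fences $\ell$ and $\ell+1$ approve $y$, giving at least $7R$ points.
\item For the group $\{z\}$, the neighbor $y^+$ is missing. Fence $z$ and the final voters approve $y$, giving at least $10R$ points.
\end{itemize}
Each case is a contradiction. Hence $X$ contains all of zones $1,2,3$ and at least $k$ candidates from each later zone. These counts already add up to $m$, so they are exact.
\end{proof}

\begin{lemma}\label{lem:wrong}
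Suppose that $p\in X$, that $|X|\ge2k$, and that each voter approves $k'$ candidates, where $1\le k'<|X|$. If $k'>k$, then $p$ does not win. If $k'<k$ and $X$ contains all of zone $z$, then $p$ does not win.
\end{lemma}
\begin{proof}
In this proof, neighbors are taken with respect to $k'$.

Let $k'>k$, and let $y$ be the $k'$th member of $X$ from the right. It lies to the left of zone $z$, and $y^+$ is missing. So fence $z$ and the final voters give it at least $10R$ points. If $p^-$ exists, then $p$ does not win, by (F2). Suppose that $p^-$ is missing. Since $k'<|X|$, the candidate $p$ is not the rightmost member of $X$, so we are in the unique-winner model. As $y<p$, the neighbor $y^-$ is missing too. Then every voter approves $y$, and $p$ is not a unique winner.

Let $k'<k$, and let $X$ contain zone $z$. At least $k$ members precede $p$, so $p^-$ exists. In the nonunique-winner model $p^-$ lies in zone $z$, so $p^-+p>2P_z$. In the unique-winner model $p^+$ lies in zone $z$, so $p+p^+<P_{z+1}-\frac12$. In both cases no final voter approves $p$, and by (F2) its score is at most $1$. The final voters all approve the same candidates, so somebody has score at least $6R$.
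\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:red}:}~
There are $O(zR)$ voters and $O(m+GR)$ candidates, and the coordinates have $O(z+\log B)$ bits. So the election can be written down in polynomial time.

For adding candidates, we register the filler candidates, leave the others unregistered, and set $q=(2G+1)k$. Then $|C|+q=m$. Every regular set is available to the chair, and has $f(m)=k$ approvals per voter. Conversely, suppose that $p$ wins in an available set $X$. This set contains zone $z$ and satisfies $2k\le|X|\le m$. Since $f$ is proper, Lemma~\ref{lem:wrong} gives $f(|X|)=k$. By Lemma~\ref{lem:dense}, $X$ is regular.

For deleting candidates, we register all $M$ candidates and set $q=M-m$. This is nonnegative because the cells $S_{i,j}$ are nonempty. Again every regular set is available. Suppose that $p$ wins in an available set $X$, so that $|X|\ge m$. If $|X|>m$, then $k<f(|X|)<|X|$, contrary to Lemma~\ref{lem:wrong}. Hence $|X|=m$, and $X$ is regular by Lemma~\ref{lem:dense}.

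In both problems, then, the chair can succeed exactly when $p$ wins in some regular set. By Lemmas~\ref{lem:regular} and~\ref{lem:grid}, this happens exactly when the graph has a clique of size $g$.\hfill\rule{2mm}{2mm}

\subsection{The Classification}

\begin{theorem}\label{thm:class}
Let $f$ be proper. Let $\Pi$ be constructive control of single-peaked $f(m)$-approval by adding candidates or, provided that $f$ is nondecreasing, by deleting candidates.
\begin{enumerate}
\item If $w$ is bounded, then $\Pi$ is in $\mathrm P$.
\item If $w$ is unbounded, then $\Pi$ is not in $\mathrm P$ unless $\mathrm{FPT}=\mathrm W[1]$.
\item If $w(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$, then $\Pi$ is NP-complete.
\item If $w(m)\le m^{o(1)}$, then $\Pi$ is not NP-hard unless every problem in NP can be solved in time $2^{L^{o(1)}}$ on inputs of length $L$.
\end{enumerate}
Parts 2 and 3 hold already for unweighted one-dimensional Euclidean elections.
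\end{theorem}
\begin{proof}
Parts 1 and 4 follow from Theorem~\ref{thm:alg}.

For part 2, take an instance of Clique and search for the least $m$ with $w(m)\ge4g+9$. In the case of deleting, continue to the largest $m$ that has the same value of $f$. It exists and can be found by search, because $f$ is nondecreasing and unbounded. This step does not decrease $w(m)$, and afterwards $f(m')>f(m)$ for all $m'>m$. In both cases $m$ is a computable function of $g$ alone. By Theorem~\ref{thm:red}, a polynomial-time algorithm for $\Pi$ would solve Clique in time $h(g)\,n^{O(1)}$ for a computable $h$.

For part 3, we use the same choice of $m$. The first search stops at some $m_0=O(g^{1/\varepsilon})$. Since $f(m')\ge (m')^\varepsilon$ for all large $m'$, the second search stops at $O(f(m_0)^{1/\varepsilon})$, which is polynomial in $g$. The whole reduction therefore runs in polynomial time.
\end{proof}

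For $f(m)=\lfloor\sqrt m\rfloor$, part 3 applies. For $f(m)=\lceil\log_2m\rceil$, part 2 applies, while Theorem~\ref{thm:alg} gives a quasipolynomial-time algorithm. This completes the table of results.

The reduction also constrains the vulnerable systems, since it forces the degree of the polynomial to follow the exponent of Clique.

\begin{corollary}\label{cor:exp}
Fix a proper $f$ and an integer $g$ such that $w(m)\ge4g+9$ for some $m$. Suppose that constructive control of single-peaked $f(m)$-approval by adding candidates can be decided in time $O(L^c)$ on inputs of length $L$, where $c\ge1$. Then cliques of size $g$ can be detected in time $O(n^{5c})$. Moreover, the same control problem for $k$-approval is $\mathrm W[1]$-hard with parameter $k$.
\end{corollary}
\begin{proof}
With $g$ and $m$ fixed, the instance of Theorem~\ref{thm:red} has $O(n^2)$ voters and $O(n^2)$ candidates, and it can be written down in time $O(n^5)$. This proves the first claim.

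For the second, use the construction with $k=4g+9$ and $m=k^2$, for the proper function that equals $k$ at all arguments above $k$ and equals its argument minus one elsewhere. Every set available to the chair has at least $2k$ members, so the instance is an instance of $k$-approval.
\end{proof}

\section{\uppercase{Results and Discussion}}

With unrestricted preferences, Lin found candidate control hard for every $k$-approval and $k$-veto system. None of this hardness survives single-peakedness, and no $f(m)$-approval system retains a defense against destructive control. For constructive control, assuming $\mathrm{FPT}\ne\mathrm W[1]$ and under the conditions on $f$ in Theorem~\ref{thm:class}, polynomial-time algorithms exist exactly when $\min\{f(m),m/f(m)\}$ is bounded. For adding candidates, the linear dependence on the width in the exponent of Theorem~\ref{thm:alg} is also optimal, unless cliques of size $g$ can be found with an exponent that is not bounded below by a positive multiple of $g$.

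The division of systems into vulnerable and resistant ones is not exhaustive here. If $\mathrm{FPT}\ne\mathrm W[1]$ and NP is not contained in quasipolynomial time, then $\lceil\log_2m\rceil$-approval is neither. This contrasts with the dichotomies for voter control in~\cite{HHS,HS}. Hemaspaandra and Schnoor~\cite{HS} conjectured that intermediate complexities arise for a different problem, manipulation under pure scoring rules.

Some questions remain. Our lower bound for deleting candidates uses the growth of $f$ to force the chair to spend the whole quota. It therefore does not show whether deleting candidates in single-peaked $k$-approval elections is W[1]-hard with parameter $k$, and it does not cover all functions $f$ that sometimes decrease. When $w$ oscillates between polynomial and subpolynomial growth, part 2 of Theorem~\ref{thm:class} still applies, but we have not determined exactly when the problems are NP-hard. Finally, we have not considered control by partitioning candidates, for which Lemma~\ref{lem:local} may also be useful.

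\end{document}
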